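# Gaussian and stable limits for the empirical rose of directions of long-range dependent Boolean models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points sampled on the boundary of a Boolean model in $\mathbb R^d$ and marked by their outer normals form a marked Cox process, whose Palm mark distribution is the rose of directions. We ask whether the empirical rose inherits the long-range dependence caused by grain volumes of infinite variance. It need not. The central limit theorem and the $\chi^2$-test of Heinrich, Lück and Schmidt remain valid whenever the surface area of the typical grain has finite variance. In the plane this condition is also necessary, and every Boolean model of discs satisfies it. In higher dimensions it is necessary for grains with independent size and non-constant shape. For grains of one fixed shape whose size has tail index $\alpha<2d-2$, asymptotic normality is instead equivalent to an isoperimetric condition on the observation windows. For dilated windows the critical index is $2d-3+2/d$. Below it the limit is a stable law generated by the grains that cross the boundary of the window.

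*Keywords:* Boolean model, empirical Palm mark distribution, long-range dependence, edge effect, stable law, $\chi^2$-goodness-of-fit test

*MSC 2020:* Primary 60D05, 60F05; Secondary 60G55, 62G10

## 1 Introduction

Heinrich, Lück and Schmidt [5, 6] proved a central limit theorem (CLT) for the empirical Palm mark distribution of a $\beta$-mixing marked point process (MPP) observed in arbitrary growing convex windows. Together with a smoothed covariance estimator, it yields a $\chi^2$-goodness-of-fit test. Their main geometric example is a Cox process on the boundary of a Boolean model, marked by outer normals. They verify their assumptions when the radius of the typical grain has a moment of order $2d+\varepsilon$, and remark that the truncation technique of [7] allows $\varepsilon=0$.

The order $2d$ looks final, because for balls it is exactly the border of long-range dependence. The CLTs for general geometric functionals in [9], which cover the direction-weighted surface areas studied in [8], likewise assume second moments of all intrinsic volumes of the grain, including its volume. Beyond this border, stable limits are known for random grain fields [10] and for the sample volume fraction [1, 14]. Stable limits for geometric functionals of heavy-tailed Boolean models were announced in [13].

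The empirical mark distribution, however, is a ratio. A huge grain hides many points, but on average it hides all directions in their correct proportions. This suggests the question of the present paper, which we have not found in the literature: *how large may the grains really be before the empirical rose of directions ceases to be asymptotically normal, and what destroys normality when it fails?*

The answer has two parts. First, the variance of the volume plays no role. A second moment of the surface area suffices for the CLT and for the unmodified test. In terms of the radius this lowers the order from $2d$ to $2d-2$. In the plane the resulting condition is the one imposed in [5] merely to define the model. We prove that the surface condition is necessary for all planar models, and in every dimension when size and shape are independent and the shape is not constant.

Second, for balls and other homothetic grains, a grain lying entirely inside the window also *shows* all directions in their correct proportions. To first order, only grains cut by the boundary of the window matter. Normality then survives below the order $2d-2$, although the variance of the normalized statistic diverges. For power-law sizes we characterize the window sequences along which it survives, and we identify the stable limit that replaces it in dilated windows. In particular, there are models for which the CLT holds in cubes and fails in other convex windows, in contrast to the mixing case.

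Several ingredients have precedents. Our covariance formula extends the case of centred weights in [8, Theorem 2], where the cancellation of the volume term can already be read off under stronger moment assumptions. Truncation of grains goes back to [7]. Our lower bounds rest on a perturbation of the input, in the spirit of the Cramér–Rao inequality and of [2]. Separating off a linear Poisson functional is also the route to the stable limits in [1, 14], and our stable index is the one found in [1] for the volume fraction measured in a hyperplane.

Section 2 introduces the model and its second-order characteristics. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples.

## 2 Marked Cox processes on the boundary of a Boolean model

Throughout, $d\ge2$, and a convex body is a compact convex set with interior points. We write $|K|$ for volume, $\mathcal H$ for $(d-1)$-dimensional Hausdorff measure, $S(K)=\mathcal H(\partial K)$, and $n_K(x)$ for the outer unit normal. For a bounded Borel function $g$ on $\mathbb S^{d-1}$ put
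$$S(K,g)=\int_{\partial K}g(n_K(x))\,\mathcal H(dx),$$
and let $S(K,C)=S(K,\mathbf 1_C)$. Monotonicity of the surface area gives, for convex bodies $K,K'$,
$$\mathcal H(\partial K\cap K')\le\min\{S(K),S(K')\}.\tag{2.1}$$
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that do not depend on the window or on the running variables.

### 2.1 The rose of directions

Let $\eta$ be the Poisson process of grains obtained by attaching independent copies of a random convex body $\Xi_0\ni o$ to stationary Poisson germs of intensity $\lambda>0$. Denote its intensity measure by $\Lambda$ and the union of its grains by $\Xi$. We always assume local finiteness, that is, $\mathbb E|\Xi_0\oplus B(o,1)|<\infty$. With
$$q=e^{-\lambda\mathbb E|\Xi_0|},\qquad c(z)=\lambda\,\mathbb E|\Xi_0\cap(\Xi_0+z)|,$$
we have $\mathbb P(x\notin\Xi)=q$ and $\mathbb P(x,y\notin\Xi)=q^2e^{c(y-x)}$. The function $c$ is bounded and vanishes at infinity.

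Each grain $K$ independently carries a Poisson process $\Pi_K$ on $\partial K$ with intensity measure $\kappa\mathcal H$, $\kappa>0$. We regard $\Pi_K$ and the germ as part of the grain. A point $x\in\Pi_K$ is *visible* if it lies in no other grain. The visible points, marked by $n_K(x)$, form the marked Cox process $X_M=\sum_n\delta_{(X_n,M_n)}$ of [5, Section 5.3]. Its intensity and its Palm mark distribution, the *rose of directions*, are
$$\lambda_X=\kappa q\lambda\,\mathbb ES(\Xi_0),\qquad P^o_M(C)=\frac{\mathbb ES(\Xi_0,C)}{\mathbb ES(\Xi_0)}.$$
Let $\mathcal G$ be the space of bounded Borel functions $g$ on $\mathbb S^{d-1}$ with $\int g\,dP_M^o=0$.

We compute expectations by the Mecke formula [11, Theorem 4.4]. It states that the expected sum of $F(K_1,\dots,K_m,\eta)$ over tuples of distinct grains equals $\int\mathbb EF(K_1,\dots,K_m,\eta+\sum_i\delta_{K_i})\,d\Lambda^m$.

### 2.2 Observation windows

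A *convex averaging sequence* (CAS) is an increasing sequence of convex bodies $W_k$ with inradii $\varrho(W_k)\to\infty$. Put $\gamma_B(z)=|B\cap(B-z)|$. Every convex body $W$ satisfies, see [5, (2.2)],
$$\frac1{\varrho(W)}\le\frac{S(W)}{|W|}\le\frac d{\varrho(W)},\qquad 1-\frac{\gamma_W(z)}{|W|}\le\frac{d\|z\|}{\varrho(W)}.\tag{2.2}$$
The inner and outer parallel bodies of $W$ at distance at most $s$ lie in a translate of $(1+s/\varrho(W))W$. Integrating their surface areas gives
$$|\partial W\oplus B(o,s)|\le2s\,S(W)\,\bigl(1+s/\varrho(W)\bigr)^{d-1}.\tag{2.3}$$

We also use the mean ergodic theorem [4, Section 12.2]. If $\xi$ is a random signed measure constructed from $\eta$ in a translation covariant way, and $|\xi|$ has finite intensity, then $\xi(W_k)/|W_k|\to\mathbb E\xi([0,1]^d)$ in $L^1$ along every CAS.

### 2.3 Variance formulas and integrability bounds

A *weight* is a bounded measurable function $f(K,x)$, $x\in\partial K$, that is invariant under joint translations. Put $\mu_K^f(dx)=f(K,x)\mathcal H(dx)$ on $\partial K$, and call $f$ *centred* if $\mathbb E\mu^f_{\Xi_0}(\mathbb R^d)=0$. A function $g$ on the sphere is identified with the weight $g(n_K(x))$, which is centred exactly when $g\in\mathcal G$. For bounded Borel sets $B$ define
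$$X^f(B)=\sum_{K\in\eta}\ \sum_{x\in\Pi_K\cap B\text{ visible}}f(K,x),\qquad L^f(B)=\kappa q\sum_{K\in\eta}\mu^f_K(B).$$
Further, let
$$A_f(B)=\lambda\mathbb E\iint\mathbf 1_B(y-x)\,\mu^f_{\Xi_0}(dx)\mu^f_{\Xi_0}(dy),\qquad h_f(z)=\lambda\,\mathbb E\mu^f_{\Xi_0}(\Xi_0-z).$$
We write $A_1,h_1$ when $f\equiv1$. Then $|A_f|\le\|f\|_\infty^2A_1$ and $|h_f|\le\|f\|_\infty h_1$. The function $h_1$ is bounded, and $A_1$ is locally finite by (2.1). For $j=0,1$ put
$$\nu_j^f(dz)=\kappa q\lambda\,\mathbb E\mu_{\Xi_0}^{f^2}(\mathbb R^d)\,\delta_o(dz)+\kappa^2q^2\Bigl[(e^{c(z)}-j)A_f(dz)+e^{c(z)}h_f(z)h_f(-z)\,dz\Bigr].\tag{2.4}$$

**Lemma 2.1.** *If $f$ is centred, then $X^f(B)$ and $L^f(B)$ have mean zero, $X^f(B)-L^f(B)$ is uncorrelated with $L^f(B)$, and*
$$\mathbb E\bigl(X^f(B)-jL^f(B)\bigr)^2=\int\gamma_B\,d\nu^f_j,\qquad j=0,1.$$

**Lemma 2.2.** *(a) If $\mathbb ES(\Xi_0)^2<\infty$, then $A_1$ is finite and $h_1\in L^2(\mathbb R^d)$.*

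*(b) If $\Xi_0=RK_0$ with a fixed convex body $K_0$, then*
$$\int c\,dA_1+\|h_1\|_2^2\lesssim\bigl(\lambda\,\mathbb ER^{3d/2-1}\bigr)^2,$$
*with a constant depending only on $K_0$.*

## 3 Results

### 3.1 Central limit theorem

For $g\in\mathcal G$ and a CAS $\{W_k\}$ let $Y_k(g)=X^g(W_k)/\sqrt{|W_k|}$. For a Borel set $C\subset\mathbb S^{d-1}$ put $g_C=\mathbf 1_C-P_M^o(C)$. Then
$$Y_k(C):=Y_k(g_C)=\sqrt{|W_k|}\;\widehat\lambda_k\,\bigl(\widehat P_k(C)-P^o_M(C)\bigr),$$
where $\widehat\lambda_k$ is the empirical intensity and $\widehat P_k$ is the empirical distribution of the marks in $W_k$. Write $\mathbf Y_k=(Y_k(C_1),\dots,Y_k(C_\ell))^\top$. Since $\widehat\lambda_k\to\lambda_X$ in probability, limit theorems for $\mathbf Y_k$ carry over to $\widehat P_k$. Define
$$\sigma^2(g)=\lambda_X\!\int g^2dP^o_M+\kappa^2q^2\Bigl[\lambda\,\mathbb ES(\Xi_0,g)^2+\int(e^c-1)\,dA_g+\int e^{c(z)}h_g(z)h_g(-z)\,dz\Bigr].\tag{3.1}$$

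**Condition $(S)$:** $\ \mathbb ES(\Xi_0)^2<\infty$.

**Theorem 3.1.** *Under Condition $(S)$, for every CAS and every $g\in\mathcal G$,*
$$Y_k(g)\xrightarrow{\ D\ }\mathcal N(0,\sigma^2(g)),\qquad \operatorname{Var}Y_k(g)\to\sigma^2(g)\ge\lambda_X\int g^2\,dP_M^o.$$
*Consequently $\mathbf Y_k\xrightarrow{D}\mathcal N_\ell(o,\mathbf\Sigma)$, where $s^\top\mathbf\Sigma s=\sigma^2(\sum_is_ig_{C_i})$.*

The lower bound shows that $\mathbf\Sigma=(\sigma_{ij})$ is invertible if the $C_i$ are disjoint and have positive probabilities with sum less than one.

### 3.2 Estimation of the asymptotic covariance matrix

**Condition $(wa)$:** The kernel $w\ge0$ is bounded and Borel on $[0,\infty)$, vanishes beyond $r_w$, and is continuous at $0$ with $w(0)=1$. The bandwidths satisfy $a_k\to\infty$, $\ 2d\,r_wa_k\le\varrho(W_k)$ and $a_k^{2d}/|W_k|\to0$.

This follows from Condition $(wb)$ of [5] with $a_k=b_k|W_k|^{1/d}$. Put
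$$w_k(x,y)=\frac{\mathbf 1_{W_k}(x)\mathbf 1_{W_k}(y)}{\gamma_{W_k}(y-x)}\,w\Bigl(\frac{\|y-x\|}{a_k}\Bigr).$$
The smoothed estimator $\widehat{\mathbf\Sigma}_k$ of [5, Theorem 3.5] has the entries
$$\widehat\sigma_{ij,k}=\frac1{|W_k|}\sum_{X_n\in W_k}\bigl(\mathbf 1_{C_i\cap C_j}(M_n)-P^o_M(C_i)P^o_M(C_j)\bigr)+\sum_{m\ne n}w_k(X_m,X_n)\,g_{C_i}(M_m)\,g_{C_j}(M_n).$$

**Theorem 3.2.** *Under Conditions $(S)$ and $(wa)$, $\mathbb E|\widehat\sigma_{ij,k}-\sigma_{ij}|\to0$. Hence $\mathbf Y_k^\top\widehat{\mathbf\Sigma}_k^{-1}\mathbf Y_k\xrightarrow{D}\chi^2_\ell$ whenever $\mathbf\Sigma$ is invertible.*

### 3.3 Necessity of the surface condition

The next result applies to uncentred functions as well, so it also describes the numerator and the denominator of $\widehat P_k(C)$ separately.

**Theorem 3.3.** *Let $g$ be bounded and Borel, and put $\varphi_g(K)=S(K,g)-\lambda|K|\,\mathbb ES(\Xi_0,g)$. If $\mathbb E\varphi_g(\Xi_0)^2=\infty$, then for every CAS and all real numbers $m_k$,*
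$$|X^g(W_k)-m_k|\big/\sqrt{|W_k|}\xrightarrow{\ \mathbb P\ }\infty.$$

**Corollary 3.4.** *Suppose that one of the following holds:*

*(a) $d=2$;*

*(b) $\Xi_0=RK$, where $R>0$ is independent of the random convex body $K$, $S(K)=1$, and $K$ is not almost surely a translate of one fixed body.*

*Then, for any given CAS, $\mathbf Y_k$ has a normal limit for all choices of $C_1,\dots,C_\ell$ if and only if Condition $(S)$ holds. If $(S)$ fails, some $Y_k(C)$ is not tight.*

### 3.4 Homothetic grains and the shape of the window

We turn to the case excluded in (b).

**Condition $H(\alpha)$:** $d\ge3$ and $\Xi_0=RK_0$ for a fixed convex body $K_0$ with $o\in K_0\subset B(o,1)$. Moreover, $t^\alpha\,\mathbb P(R>t)\to c_R\in(0,\infty)$, where $d<\alpha\le2d-2$.

Condition $(S)$ fails here, but $S(\Xi_0,g)=0$ for all $g\in\mathcal G$. Put
$$p=\frac{\alpha-1}{d-1}\in(1,2),\qquad\alpha_d=2d-3+\frac2d.$$
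The largest grain crossing $\partial W_k$ should have surface area of order $S(W_k)^{1/p}$. The following theorem says that normality holds exactly when this quantity is negligible against $\sqrt{|W_k|}$.

**Theorem 3.5.** *Assume $H(\alpha)$ and let $\{W_k\}$ be a CAS.*

*(i) If*
$$S(W_k)=o\bigl(|W_k|^{p/2}\bigr),\tag{3.2}$$
*then the integrals in (3.1) converge absolutely and $Y_k(g)\xrightarrow{D}\mathcal N(0,\sigma^2(g))$ for all $g\in\mathcal G$.*

*There is $\delta>0$, depending only on $K_0$, such that the following holds when $\alpha<2d-2$ and $C_1,\dots,C_\ell$ is a partition of $\mathbb S^{d-1}$ into Borel sets of diameter at most $\delta/2$.*

*(ii) If (3.2) fails, then $\mathbf Y_k$ does not converge to any normal law, degenerate or not.*

*(iii) Whether or not (3.2) holds, $\sum_i\operatorname{Var}Y_k(C_i)\to\infty$.*

Note that $p/2>(d-1)/d$ if and only if $\alpha>\alpha_d$. By the isoperimetric inequality, no CAS satisfies (3.2) when $\alpha\le\alpha_d$. When $\alpha>\alpha_d$, the dilates of any convex body satisfy it, whereas the boxes $[0,k]^{d-1}\times[0,\log k]$ do not.

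### 3.5 Stable limit theorem

Fix a convex body $W$ with $o$ in its interior. For $g\in\mathcal G$ let
$$G_g(u,v)=\mu^g_{K_0}\bigl(\{y:\langle y,u\rangle\le v\}\bigr),\qquad u\in\mathbb S^{d-1},\ v\in\mathbb R.$$
This function vanishes for $|v|>1$. Let $\zeta_g$ be the centred $p$-stable variable with
$$\log\mathbb Ee^{\mathrm i\theta\zeta_g}=\frac{\lambda c_R\,\alpha\,(\kappa q)^p\,\Gamma(-p)}{d-1}\int_{\partial W}\int_{\mathbb R}\bigl(-\mathrm i\theta\,G_g(n_W(z),v)\bigr)^p\,dv\,\mathcal H(dz),\tag{3.3}$$
where the power is the principal one.

**Theorem 3.6.** *Assume $H(\alpha)$, let $g\in\mathcal G$ and let $r\to\infty$.*

*(i) If $\alpha<\alpha_d$, then $r^{-(d-1)/p}X^g(rW)\xrightarrow{D}\zeta_g$.*

*(ii) If $\alpha=\alpha_d$, then $r^{-d/2}X^g(rW)\xrightarrow{D}\zeta_g+N$, where $N\sim\mathcal N(0,|W|\sigma^2(g))$ is independent of $\zeta_g$.*

**Remark:** If $W$ is a ball, then $\zeta_g$ is non-degenerate unless $g=0$ almost everywhere for $P_M^o$. Indeed, if $G_g=0$ almost everywhere, then almost all one-dimensional projections of $\mu^g_{K_0}$ vanish, and so does its Fourier transform.

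We do not decide whether (3.2) is necessary at the endpoint $\alpha=2d-2$. We also make no claim about $\widehat{\mathbf\Sigma}_k$ under $H(\alpha)$.

## 4 Proofs

### 4.1 Proofs of Lemmas 2.1 and 2.2

A bounded set is hit by a Poisson number of grains. By (2.1), all sums over such a set have moments of every order.

Let $f$ be centred and let $\phi$ be bounded with bounded support. Sum $\phi(x_1,\dots,x_m)\prod_if(K_i,x_i)$ over all tuples of visible points $x_i\in\Pi_{K_i}$ on pairwise distinct grains. Apply the Mecke formula, and use $x_i$ in place of the germ of $K_i$ as a variable of integration. The expectation of the sum becomes
$$(-\kappa)^m\int\phi\;\mathbb P(x_1,\dots,x_m\notin\Xi)\prod_{i=1}^mH_i\;dx_1\cdots dx_m,\qquad H_i=\lambda\,\mathbb E\mu^f_{\Xi_0}\Bigl(\bigcup_{l\ne i}(\Xi_0+x_i-x_l)\Bigr).\tag{4.1}$$
Indeed, the requirement that $K_i$ cover no other point of the tuple produces the expression for $H_i$ with the union replaced by its complement. This equals $-H_i$ because $f$ is centred.

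For $m=1$ we get $\mathbb EX^f(B)=0$. Likewise $\int\mu_K^f(B)\Lambda(dK)=0$, so $\mathbb EL^f(B)=0$.

Split $X^f(B)^2$ into pairs of equal points, pairs of distinct points on one grain, and pairs on distinct grains. The Mecke formula and (4.1) with $m=2$ give the three terms of (2.4) for $j=0$. Next,
$$\mathbb EL^f(B)^2=\kappa^2q^2\int\mu^f_K(B)^2\,\Lambda(dK)=\kappa^2q^2\int\gamma_B\,dA_f.\tag{4.2}$$
In $\mathbb EX^f(B)L^f(B)$, equal grains contribute (4.2). Distinct grains contribute
$$\kappa^2q^2\iint\mu^f_K(B\setminus K')\,\mu^f_{K'}(B)\,\Lambda(dK)\Lambda(dK')=0.$$
This proves Lemma 2.1.

For convex bodies $K,K'$ put $I(K,K')=\int\mathcal H(\partial K\cap(K'+z))^2dz$. By (2.1) and Fubini's theorem,
$$I(K,K')\le\min\{S(K),S(K')\}\,S(K)\,|K'|.$$
Minkowski's integral inequality now gives
$$\|h_1\|_2\le\lambda\,\mathbb EI(\Xi_0,\Xi_0)^{1/2}\le\lambda\,\mathbb E\bigl[S(\Xi_0)|\Xi_0|^{1/2}\bigr].$$
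Together with $A_1(\mathbb R^d)=\lambda\mathbb ES(\Xi_0)^2$, $\mathbb E|\Xi_0|<\infty$ and the Cauchy–Schwarz inequality, this proves (a). It also gives the bound on $h_1$ in (b).

Finally, $\int c\,dA_1=\lambda^2\mathbb EI(\Xi_0,\Xi_0')$ for an independent copy $\Xi_0'$. The rest of (b) follows from $\min\{s,t\}^{d-1}s^{d-1}t^d\le(st)^{3d/2-1}$. $\square$

### 4.2 Proof of Theorem 3.1

We prove a statement that also serves for homothetic grains. Let $\eta_T$ consist of the grains of diameter at most $T$, and let $q_T,c_T$ be the analogues of $q,c$ for $\eta_T$.

**Proposition 4.1.** *Let $j\in\{0,1\}$, $U^f=X^f-jL^f$ and $g\in\mathcal G$. Suppose that $h_1\in L^2$ and $\int(e^c-j)\,dA_1<\infty$. Then there are $\eta_T$-measurable variables $V_T(B)$ and numbers $\varepsilon_T\to0$ such that*
$$\mathbb E\bigl(U^g(B)-V_T(B)\bigr)^2\le\varepsilon_T|B|\quad\text{for all bounded Borel sets }B.\tag{4.3}$$
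*Along every CAS, $U^g(W_k)/\sqrt{|W_k|}\xrightarrow{D}\mathcal N(0,\nu_j^g(\mathbb R^d))$, and the variances converge to $\nu_j^g(\mathbb R^d)$.*

**Step 1. Truncation with recentring.** For large $T$ define
$$f_T(K,x)=\bigl(g(n_K(x))-\bar g_T\bigr)\mathbf 1\{\operatorname{diam}K\le T\},\qquad\bar g_T=\frac{\mathbb E[S(\Xi_0,g);\operatorname{diam}\Xi_0\le T]}{\mathbb E[S(\Xi_0);\operatorname{diam}\Xi_0\le T]}.$$
These weights are centred and uniformly bounded, and they converge pointwise to $g$. Put $V_T(B)=\mathbb E[U^{f_T}(B)\mid\eta_T]$.

The larger grains miss a given point with probability $q/q_T$. Hence $V_T$ is $q/q_T$ times the functional $U^{f_T}$ of the Boolean model formed by $\eta_T$ alone. Lemma 2.1 for that model gives $\mathbb EV_T(B)^2=\int\gamma_B\,d\nu_T$. Here $\nu_T$ arises from $\nu_j^{f_T}$ by replacing $c$ with $c_T$ and multiplying the first term by $q/q_T$.

We have $c_T\uparrow c$ and $q_T\to q$. Dominated convergence in the integrals defining $A_f$ and $h_f$, with the majorants supplied by the hypotheses, shows that
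$$\nu_j^{g-f_T}\to0,\qquad\nu_j^{f_T}\to\nu_j^g,\qquad\nu_T\to\nu_j^g$$
in total variation. Since $V_T(B)$ is an orthogonal projection of $U^{f_T}(B)$,
$$\mathbb E\bigl(U^g(B)-V_T(B)\bigr)^2\le2\int\gamma_B\,d\nu_j^{g-f_T}+2\int\gamma_B\,d(\nu_j^{f_T}-\nu_T).$$
This gives (4.3), as $\gamma_B\le|B|$.

**Step 2. The $m$-dependent limit.** Fix $T$. The variables $V_T(W_k\cap(z+[0,1)^d))$, $z\in\mathbb Z^d$, are centred and $m$-dependent, with $m$ depending only on $T$. They have uniformly bounded third moments, and $O(|W_k|)$ of them are non-zero. By (2.2), $\operatorname{Var}V_T(W_k)/|W_k|\to\nu_T(\mathbb R^d)$.

For such a field, the Kolmogorov distance of the standardized sum from normality is at most a constant, depending on $m$ and $d$, times the third-order Lyapunov ratio [3, Theorem 2.6]. Hence $V_T(W_k)/\sqrt{|W_k|}\xrightarrow{D}\mathcal N(0,\nu_T(\mathbb R^d))$. This is trivial if the limiting variance is zero. Letting $T\to\infty$ and using (4.3) gives the asserted CLT. The variances converge by Lemma 2.1 and (2.2). This proves the proposition.

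**Step 3. Conclusion.** By Lemma 2.2(a), the proposition applies with $j=0$. Since $A_g(\mathbb R^d)=\lambda\mathbb ES(\Xi_0,g)^2$, we have $\nu_0^g(\mathbb R^d)=\sigma^2(g)$. The lower bound holds because $\mathbb E\operatorname{Var}(Y_k(g)\mid\Xi)=\lambda_X\int g^2dP_M^o$. The Cramér–Wold device gives the multivariate statement. $\square$

### 4.3 Proof of Theorem 3.2

Replacing the summand in the first sum of $\widehat\sigma_{ij,k}$ by $g_{C_i}(M_n)g_{C_j}(M_n)$ subtracts
$$|W_k|^{-1/2}\bigl(P^o_M(C_j)Y_k(C_i)+P^o_M(C_i)Y_k(C_j)\bigr),$$
which tends to $0$ in $L^2$. By polarization it therefore suffices to show, for $g\in\mathcal G$, that
$$\sum_{m,n}w_k(X_m,X_n)g(M_m)g(M_n)=I_k+J_k\longrightarrow\sigma^2(g)\quad\text{in }L^1.$$
Here $I_k$ collects the pairs on a common grain, including $m=n$, and $J_k$ collects the others. We use
$$\int w_k(x,x+z)\,dx=w\Bigl(\frac{\|z\|}{a_k}\Bigr),\qquad w_k(x,y)\lesssim\frac{\mathbf 1\{x,y\in W_k,\ \|y-x\|\le r_wa_k\}}{|W_k|},\tag{4.4}$$
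where the bound comes from (2.2).

**Step 1. Pairs on one grain.** Let $I_k'$ be $I_k$ with $w_k(x,y)$ replaced by $\mathbf 1_{W_k}(x)/|W_k|$. The diagonal terms agree, and
$$\mathbb E|I_k-I_k'|\lesssim\iint\Bigl|w_k(x,x+z)-\frac{\mathbf 1_{W_k}(x)}{|W_k|}\Bigr|\,dx\,A_1(dz)\to0.$$
Indeed, $A_1$ is finite, and the inner integral is bounded and tends to zero for each $z$. The mean ergodic theorem gives
$$I_k'\to\lambda_X\int g^2dP^o_M+\kappa^2q^2\int e^c\,dA_g\quad\text{in }L^1.$$

**Step 2. Pairs on distinct grains.** Put $b(z)=h_g(z)h_g(-z)$, which is integrable. By (4.1) and (4.4),
$$\mathbb EJ_k\to J:=\kappa^2q^2\int e^{c(z)}b(z)\,dz.$$
It remains to prove $\mathbb EJ_k^2\to J^2$. This is the expectation of a sum over two pairs $(x_1,x_2)$ and $(x_3,x_4)$.

Suppose first that the two pairs share a grain. We take absolute values and drop the visibility requirement. Condition $(S)$ gives $\mathbb E(\#\Pi_{\Xi_0})^2<\infty$. By the Mecke formula and (4.4), the terms with exactly one shared grain contribute $O(a_k^{2d}/|W_k|)$. Those with two shared grains contribute $O(a_k^d/|W_k|)$. Both tend to zero.

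For four distinct grains use (4.1) with $\phi=w_k(x_1,x_2)w_k(x_3,x_4)$. If $i'$ denotes the partner of $i$, then
$$H_i=h_g(x_{i'}-x_i)+e_i,\qquad|e_i|\le\|g\|_\infty\sum_{l\notin\{i,i'\}}h_1(x_l-x_i).$$
Use the variables $x_1$, $x_3$, $z=x_2-x_1$ and $z'=x_4-x_3$. As a function of $x_3$, each $e_i$ is uniformly bounded in $L^2$ and in $L^\infty$. Expand $\prod_iH_i$.

If a term has at least two factors $e_i$, the $x_3$-integral of their product is $O(1)$. By (4.4), the term contributes $O(a_k^{2d}/|W_k|)$.

If a term has exactly one factor $e_i$, its integral over $x_3\in W_k$ is $O(|W_k|^{1/2})$. The term also contains the integrable factor $b(z)$ or $b(z')$. It therefore contributes $O(a_k^d/|W_k|^{1/2})$, which tends to zero.

The remaining term is $\kappa^4\iint b(z)b(z')\pi_k(z,z')\,dz\,dz'$, where
$$\pi_k(z,z')=\iint w_k(x_1,x_1+z)\,w_k(x_3,x_3+z')\,\mathbb P(x_1,\dots,x_4\notin\Xi)\,dx_1dx_3.$$
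The probability lies between $q^4e^{c(z)+c(z')}$ and this number times $\exp\sum_{i\le2<l}c(x_l-x_i)$. The last factor tends to $1$ as $\|x_3-x_1\|\to\infty$. By (4.4), $\pi_k$ is bounded and converges pointwise to $q^4e^{c(z)+c(z')}$. Dominated convergence gives the limit $J^2$.

The $\chi^2$-limit follows from Theorem 3.1 and Slutsky's lemma. $\square$

### 4.4 Proofs of Theorem 3.3 and Corollary 3.4

Adding to $\eta$ a grain $K$, with an independent point set $\Pi_K$, changes $X^g(W)$ by
$$\Delta_K(W)=\sum_{x\in(\Pi_K\cap W)\setminus\Xi}g(n_K(x))-X^g(K\cap W).\tag{4.5}$$
If $K\subset W$, this does not depend on $W$ and has mean $\kappa q\,\varphi_g(K)$.

Fix $T$. Put $u(K)=\varphi_g(K)\mathbf 1\{\operatorname{diam}K\le T\}$ and $v_T=\mathbb Eu(\Xi_0)^2$. For large $k$ the sets $W_k'=\{x:B(x,T)\subset W_k\}$ form a CAS, and $|W_k'|/|W_k|\to1$ by (2.2) and (2.3). Let $N_k$ be the sum of $u(K)$ over the grains with germ in $W_k'$, so that $\operatorname{Var}N_k=\lambda v_T|W_k'|$.

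Write $Z_k=(X^g(W_k)-m_k)/\sqrt{|W_k|}$ and $\psi=\arctan$. With $\Xi_0$ independent of $\eta$, the Mecke formula yields
$$\operatorname{Cov}(\psi(Z_k),N_k)=\lambda\int_{W_k'}\mathbb E\Bigl[u(\Xi_0)\Bigl(\psi\Bigl(Z_k+\frac{\Delta_{\Xi_0+x}}{\sqrt{|W_k|}}\Bigr)-\psi(Z_k)\Bigr)\Bigr]dx.$$
The functions $u$ and $\psi''$ are bounded, and $\mathbb E\Delta_K^2$ is bounded for $\operatorname{diam}K\le T$. By Taylor's formula, the right-hand side equals
$$\frac{\lambda}{\sqrt{|W_k|}}\,\mathbb E\Bigl[\psi'(Z_k)\int_{W_k'}\xi(x)\,dx\Bigr]+O(1),\qquad\xi(x)=\mathbb E[u(\Xi_0)\Delta_{\Xi_0+x}\mid\eta].$$
The field $\xi$ is integrable and translation covariant, with mean $\kappa qv_T$. Apply the mean ergodic theorem to it, and bound the covariance by $\frac\pi2(\lambda v_T|W_k|)^{1/2}$. For $v_T>0$ we obtain
$$\limsup_{k\to\infty}\mathbb E\frac1{1+Z_k^2}\le\frac{\pi}{2\kappa q\sqrt{\lambda v_T}}.$$
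Since $v_T\to\infty$, Theorem 3.3 follows.

For the corollary, sufficiency is Theorem 3.1. Suppose conversely that every $Y_k(C)$ is tight. Then $\mathbb ES(\Xi_0,g_C)^2<\infty$ for all $C$, by Theorem 3.3.

In case (b), this expectation equals $\mathbb ER^{2d-2}\operatorname{Var}S(K,C)$. If the variance were zero for all $C$, the measure $S(K,\cdot)$ would be almost surely constant. This is excluded, because it determines $K$ up to translation [12, Theorem 8.1.1]. Hence $\mathbb ES(\Xi_0)^2=\mathbb ER^{2d-2}<\infty$.

In case (a), put $4\varepsilon=\min_{\|v\|=1}\int|\langle u,v\rangle|\,P^o_M(du)$. This is positive since the grains have interior points. Partition the circle into arcs $C_i$ of diameter at most $\varepsilon$, and let $D(K)=\sum_i|S(K,g_{C_i})|$.

If $D(K)\le\varepsilon S(K)$, then $\int|\langle u,v\rangle|\,S(K,du)\ge\varepsilon S(K)$ for all unit vectors $v$. By Cauchy's projection formula, every width of $K$ is then at least $\varepsilon S(K)/2$. The area is at least half the product of the diameter and the width perpendicular to it, so $|K|\ge\varepsilon^2S(K)^2/8$. Thus every $K$ satisfies
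$$\varepsilon^2S(K)^2\le8|K|+D(K)^2,$$
and Condition $(S)$ follows. $\square$

### 4.5 Proof of Theorem 3.5

Write $S_k=S(W_k)$, $\varrho_k=\varrho(W_k)$ and $t_k=|W_k|^{1/(2d-2)}$. Then (3.2) means that $\vartheta_k:=S_kt_k^{1-\alpha}\to0$. For $t\ge1$,
$$\mathbb E[R^a;R>t]\lesssim t^{a-\alpha}\quad(0\le a<\alpha),\qquad\mathbb E[R^a;R\le t]\lesssim t^{a-\alpha}\quad(a>\alpha).$$
Since $S(K_0,g)=0$ for $g\in\mathcal G$, we have
$$\int\mu^g_{sK_0+x}(W)\,dx=0,\qquad|\mu^g_{sK_0+x}(W)|\le\|g\|_\infty S(K_0)\,s^{d-1}\,\mathbf 1\{x\in\partial W\oplus B(o,s)\}.\tag{4.6}$$

**Step 1. Proof of (i).** As noted, (3.2) forces $\alpha>\alpha_d$. Moreover,
$$\alpha_d-\Bigl(\frac{3d}2-1\Bigr)=\frac{(d-2)^2}{2d}>0.\tag{4.7}$$
By Lemma 2.2(b) and $e^c-1\le c/q$, Proposition 4.1 applies with $j=1$, and $\nu_1^g(\mathbb R^d)=\sigma^2(g)$. It remains to show that $L^g(W_k)/\sqrt{|W_k|}\to0$ in probability.

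By (2.2), $t_k/\varrho_k\le\vartheta_kt_k^{\alpha-2d+2}\to0$. By (2.3) and (4.6), the expected number of grains with $R>t_k$ that contribute to $L^g(W_k)$ is
$$\lesssim S_k\,t_k^{1-d}\,\mathbb E[R^d;R>t_k]\lesssim\vartheta_k.$$
The sum over the other grains is centred and has variance
$$\lesssim S_k\,\mathbb E[R^{2d-1};R\le t_k]\lesssim\vartheta_k|W_k|.$$
This proves (i).

**Step 2. Many grains are cut unevenly.** We claim that there is $\delta=\delta(K_0)>0$ with the following property. For every convex body $W$ there is a coordinate $i$ such that
$$\bigl|\{x:\mu^g_{sK_0+x}(W)\ge\delta s^{d-1}\}\bigr|\ge\delta s\,S(W)\tag{4.8}$$
whenever $0<s\le\varrho(W)/2$ and $\sup_u|g(u)-u_i|\le\delta$.

The projection of $W$ along the $i$th axis has measure $\frac12\int_{\partial W}|(n_W)_i|\,d\mathcal H$. Choose $i$ so that this is at least $S(W)/(2d)$. The coordinate function $u\mapsto u_i$ belongs to $\mathcal G$. By the Gauss–Green theorem, $F(x)=\mu^{u_i}_{sK_0+x}(W)$ is almost everywhere the $i$th partial derivative of the Lipschitz function $x\mapsto|W\cap(sK_0+x)|$.

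That function has compact support. It equals $s^d|K_0|$ on $(W+z)/2$, where $z$ is the centre of an inball of $W$. Integration along lines parallel to the $i$th axis gives
$$\int F^+dx\ge c_1s^dS(W),\qquad c_1=|K_0|/(2^dd).$$
By (2.3) and (4.6), $F\le S(K_0)s^{d-1}$, and $F$ vanishes outside a set of volume at most $2^dsS(W)$. Hence
$$\bigl|\{F\ge2^{-d-1}c_1s^{d-1}\}\bigr|\ge\frac{c_1}{2S(K_0)}\,sS(W).$$
Replacing $u_i$ by $g$ changes $F$ by at most $\delta S(K_0)s^{d-1}$. This proves (4.8) for small $\delta$.

For the partition in the theorem, choose $u^{(l)}\in C_l$ and put $g_i=\sum_lu^{(l)}_ig_{C_l}$. Then $\sup_u|g_i(u)-u_i|\le\delta$, and $Y_k(g_i)$ is a fixed linear function of $\mathbf Y_k$. Use Lemma 2.1, (4.2), and (4.8) with $\varrho_k/4<s\le\varrho_k/2$. Together with (2.2), they give
$$\max_i\operatorname{Var}Y_k(g_i)\gtrsim S_k\varrho_k^{2d-1-\alpha}/|W_k|\ge\varrho_k^{2d-2-\alpha}.$$
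This proves (iii).

**Step 3. The effect of one large grain.** Let $\alpha<2d-2$ and $g\in\mathcal G$. For $K=sK_0+x$ we show that, uniformly in $x$ and $W$,
$$\mathbb E\bigl(\Delta_K(W)-\kappa q\,\mu_K^g(W)\bigr)^2=o(s^{2d-2}),\qquad s\to\infty.\tag{4.9}$$
The sum in (4.5) has mean $\kappa q\mu_K^g(W)$ and variance
$$\lesssim s^{d-1}+s^{2d-2}\int_{\partial K_0}\int_{\partial K_0}c(s(y-y'))\,\mathcal H(dy)\mathcal H(dy')=o(s^{2d-2}).$$
By Lemma 2.1, $\mathbb EX^g(K\cap W)^2\lesssim s^d\,|\nu_0^g|(B(o,2s))$. By (2.1),
$$A_1(B(o,2s))\lesssim\mathbb E\bigl[R^{d-1}\min\{R,s\}^{d-1}\bigr]\lesssim s^{2d-2-\alpha}=o(s^{d-2}).$$
Furthermore, $h_1(z)\lesssim\mathbb E[R^{d-1};2R\ge\|z\|]=o(1/\|z\|)$. Since $d\ge3$, this gives $\int_{B(o,2s)}h_1^2\,dz=o(s^{d-2})$, and (4.9) follows.

**Step 4. Proof of (ii).** Pass to a subsequence along which $\vartheta_k\gtrsim1$ and the coordinate $i$ of Step 2 is constant. Put
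$$g=g_i,\qquad Y_k=Y_k(g),\qquad s_k=\min\{t_k,\varrho_k/2\}\to\infty.$$
Let $\mathcal A_k$ be the set of grains $K=sK_0+x$ with $s_k/2<s\le s_k$ and $\mu_K^g(W_k)\ge\delta(s_k/2)^{d-1}$. By (4.8), $\Lambda(\mathcal A_k)\gtrsim S_ks_k^{1-\alpha}$. Set
$$\varepsilon=\kappa q\delta\,2^{1-d},\qquad\varepsilon_k=\varepsilon\,(s_k/t_k)^{d-1}\le\varepsilon.$$

Let $N_k$ count the grains in a subset of $\mathcal A_k$ of measure $m_k>0$. For bounded non-decreasing Lipschitz functions $\psi$, the Mecke formula and (4.9) give
$$\mathbb E[N_k\psi(Y_k)]\ge m_k\bigl(\mathbb E\psi(Y_k+\varepsilon_k)-o(\varepsilon_k)\bigr).\tag{4.10}$$
After passing to a further subsequence, one of two cases occurs.

*Case 1: $s_k=\varrho_k/2$ for all $k$.* Take the whole set $\mathcal A_k$. Then
$$m_k\varepsilon_k^2\gtrsim S_k\varrho_k^{2d-1-\alpha}/|W_k|\ge\varrho_k^{2d-2-\alpha}\to\infty.$$
Use (4.10) with $\psi=\arctan$, together with $\operatorname{Var}N_k=m_k$. This gives
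$$\varepsilon_k\,\mathbb E\frac1{1+(|Y_k|+\varepsilon)^2}\le\mathbb E\bigl[\psi(Y_k+\varepsilon_k)-\psi(Y_k)\bigr]\le\frac{\pi}{2\sqrt{m_k}}+o(\varepsilon_k)=o(\varepsilon_k).$$
So $Y_k$ is not tight.

*Case 2: $s_k=t_k$ for all $k$.* Now $\varepsilon_k=\varepsilon$ and $\Lambda(\mathcal A_k)\gtrsim1$. As $\Lambda$ has no atoms, we can choose $m_k=m>0$ constant. Suppose that $Y_k\xrightarrow{D}Y$. Let $\psi$ be $0$ up to $y$, be $1$ from $y+\varepsilon/2$ on, and be linear in between. For every $a>0$,
$$N_k\psi(Y_k)\le a\,\psi(Y_k)+e^{-a}N_ke^{N_k}.$$
The number $c_2=\mathbb EN_ke^{N_k}$ is finite and independent of $k$. Hence (4.10) implies
$$m\,\mathbb P(Y>y-\varepsilon/2)\le a\,\mathbb P(Y>y)+c_2e^{-a}\qquad\text{for all }y\in\mathbb R,\ a>0.$$
If $Y$ is constant, take $y=Y$ and $a\to\infty$ to get a contradiction. If $Y$ is non-degenerate normal, take $a=y^3$ and $y\to\infty$. Then $e^{-a}=o(\mathbb P(Y>y))$, while $\mathbb P(Y>y-\varepsilon/2)/\mathbb P(Y>y)$ grows exponentially. This is again a contradiction. $\square$

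### 4.6 Proof of Theorem 3.6

Put $s_r=r^{(d-1)/(\alpha-1)}$ and $b_r=s_r^{d-1}=r^{(d-1)/p}$. Then $s_r/r\to0$ and $r^{d-1}s_r=s_r^\alpha$.

**Step 1. The linear part.** Let $\Psi(y)=e^{\mathrm iy}-1-\mathrm iy$. Fix $\theta$ and write $\theta'=\kappa q\theta$. Since $L^g(rW)$ is a centred Poisson sum,
$$\log\mathbb Ee^{\mathrm i\theta L^g(rW)/b_r}=\lambda s_r^\alpha\,\mathbb E\,\Phi_r(R/s_r),\qquad\Phi_r(s)=\frac1{r^{d-1}s_r}\int\Psi\Bigl(\frac{\theta'\mu^g_{ss_rK_0+x}(rW)}{b_r}\Bigr)dx.$$
Put $\epsilon=ss_r/r$ and substitute $x=r(1+\epsilon t)z$ with $z\in\partial W$ and $t>-1/\epsilon$. This gives
$$\Phi_r(s)=s\int_{\partial W}\int\Psi\Bigl(\theta's^{d-1}\mu^g_{K_0}\bigl(\epsilon^{-1}(W-z)-tz\bigr)\Bigr)(1+\epsilon t)^{d-1}\langle z,n_W(z)\rangle\,dt\,\mathcal H(dz).$$
If $B(o,\rho)\subset W$, then by (4.6) the integrand vanishes for $|t|>1/\rho$.

Almost every $z\in\partial W$ has a unique normal $n$. At such a point, the sets $\epsilon^{-1}(W-z)-tz$ increase as $\epsilon\downarrow0$. Their union lies between the half-space $\{y:\langle y,n\rangle\le-t\langle z,n\rangle\}$ and its interior. The bounding hyperplane is $|\mu^g_{K_0}|$-null for all but countably many $t$. Dominated convergence and the substitution $v=-t\langle z,n\rangle$ show that
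$$\Phi_r(s)\to\Phi(s)=s\int_{\partial W}\int_{\mathbb R}\Psi\bigl(\theta's^{d-1}G_g(n_W(z),v)\bigr)\,dv\,\mathcal H(dz).$$
The argument also works when $s$ varies with $r$ and converges in $(0,\infty)$. The convergence is therefore locally uniform.

Next, for large $r$,
$$|\Phi_r(s)|\lesssim\min\{s^{2d-1},s^d\}.$$
For $ss_r\le r$ this follows from (2.3), (4.6) and $|\Psi(y)|\le\min\{y^2,2|y|\}$. For $ss_r>r$, use
$$\int|\mu^g_{ss_rK_0+x}(rW)|\,dx\lesssim(ss_r)^{d-1}r^d\le(ss_r)^dr^{d-1}.$$
Consequently, the values $R/s_r\notin[1/M,M]$ contribute $O(M^{\alpha-2d+1}+M^{d-\alpha})$ in the limit. This vanishes as $M\to\infty$.

On $(0,\infty)$, the measures $s_r^\alpha\mathbb P(R/s_r\in ds)$ converge vaguely to $c_R\alpha s^{-\alpha-1}ds$. Hence the logarithm of the characteristic function tends to $\lambda c_R\alpha\int_0^\infty\Phi(s)s^{-\alpha-1}ds$. Substitute $y=s^{d-1}$ and use
$$\int_0^\infty\Psi(ay)\,y^{-p-1}dy=\Gamma(-p)(-\mathrm ia)^p.$$
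The result is (3.3), so $L^g(rW)/b_r\xrightarrow{D}\zeta_g$.

**Step 2. The remainder for $\alpha<\alpha_d$.** Take $d/\alpha<\tau<1$ and remove the grains with $R>r^\tau$. The probability that one of them hits $rW$ is
$$\lesssim\mathbb E[(r+R)^d;R>r^\tau]\lesssim r^{d-\tau\alpha}\to0.$$
Let $\widetilde X,\widetilde L,\widetilde q$ refer to the reduced model, in which $g$ is still centred. With probability tending to one,
$$X^g(rW)=(\widetilde X^g-\widetilde L^g)(rW)+(\widetilde q/q)\,L^g(rW),$$
and $\widetilde q\to q$. Lemmas 2.1 and 2.2(b) for the reduced model give
$$\mathbb E\bigl((\widetilde X^g-\widetilde L^g)(rW)\bigr)^2\lesssim r^d\bigl(1+\mathbb E[R^{3d/2-1};R\le r^\tau]\bigr)^2\lesssim r^{\,d+\tau(3d-2-2\alpha)^+}\log^2r.$$
This is $o(b_r^2)$ for $\tau$ close enough to $d/\alpha$. Indeed, $\alpha<\alpha_d$ means that $d<2(d-1)/p$, and
$$\frac{2(d-1)}p-d-\frac d\alpha(3d-2-2\alpha)=\frac{(\alpha-d)(d\alpha-3d+2)}{\alpha(\alpha-1)}>0.$$
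Together with Step 1, this proves (i).

**Step 3. The critical case.** For $\alpha=\alpha_d$ we have $b_r=r^{d/2}$. By (4.7), Proposition 4.1 applies with $j=1$, so $(X^g-L^g)(rW)/b_r\xrightarrow{D}N$. By (4.3), this variable is within $(\varepsilon_T|W|)^{1/2}$ in $L^2$ of an $\eta_T$-measurable one.

For fixed $T$, the contribution of $\eta_T$ to $L^g(rW)$ is centred with variance $O(r^{d-1})$, by (2.3) and (4.6). Thus $L^g(rW)/b_r$ differs by $o(1)$ in $L^2$ from a variable independent of $\eta_T$. Letting first $r\to\infty$ and then $T\to\infty$ shows that the joint characteristic function of the two parts factorizes in the limit. This proves (ii). $\square$

## 5 Examples

### 5.1 Planar Boolean models

Write $\|\Xi_0\|=\sup\{\|x\|:x\in\Xi_0\}$. In the plane $S(\Xi_0)\le2\pi\|\Xi_0\|$. The $\chi^2$-test is therefore valid under $\mathbb E\|\Xi_0\|^2<\infty$, whereas [5] requires at least a fourth moment. For discs, this is just the condition that $\Xi$ does not cover the plane.

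For discs with $\mathbb ER^2<\infty=\mathbb ER^4$, Theorem 3.3 applies to $g=1$ and to $g=\mathbf 1_C$ with $P^o_M(C)>0$. Neither the numerator nor the denominator of $\widehat P_k(C)$ then has tight fluctuations on the scale $\sqrt{|W_k|}$, under any centring. Their ratio is nevertheless asymptotically normal at the usual rate.

The reverse situation also occurs. Take rectangles with sides $R\ge1$ and $1/R$, where $\mathbb ER<\infty=\mathbb ER^2$. All grains have area one, so $\Xi$ has an integrable covariance function. By Corollary 3.4, the CLT for the rose fails along every CAS.

### 5.2 Balls in three dimensions

Let $d=3$ and let the grains be balls with $\mathbb P(R>t)\sim c_Rt^{-\alpha}$. The model is locally finite for $\alpha>3$, and the CLTs of [5, 8, 9] require $\alpha>6$. Our results cover the whole range.

| Tail index | Behaviour of $\widehat P-P_M^o$ |
|---|---|
| $\alpha>4$ | normal at rate $\lvert W_k\rvert^{-1/2}$ along every CAS, and the $\chi^2$-test is valid |
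| $11/3<\alpha\le4$ | normal at rate $r^{-3/2}$ in dilated windows $rW$ |
| $\alpha=11/3$ | independent normal and $4/3$-stable components, at rate $r^{-3/2}$ |
| $3<\alpha<11/3$ | $(\alpha-1)/2$-stable at rate $r^{4/(\alpha-1)-3}$ |

For $\alpha=19/5$ and $W_k=[0,k]^2\times[0,k^\theta]$ with $0<\theta\le1$, Theorem 3.5 shows that the CLT holds for all mark sets exactly when $\theta>6/7$.

Finally, replace the balls by independently and uniformly rotated copies of $RE$, where $E$ is any non-spherical ellipsoid. The rose of directions is still uniform. By Corollary 3.4, however, the CLT now fails along every CAS as soon as $\alpha\le4$.

## References

[1] H. Biermé, O. Durieu and D. Surgailis (2025). Limit distribution of the sample volume fraction of Boolean set. arXiv:2505.13340.

[2] S. Chatterjee (2019). A general method for lower bounds on fluctuations of random variables. *Ann. Probab.* 47, 2140–2171.

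[3] L. H. Y. Chen and Q.-M. Shao (2004). Normal approximation under local dependence. *Ann. Probab.* 32, 1985–2028.

[4] D. J. Daley and D. Vere-Jones (2008). *An Introduction to the Theory of Point Processes, Vol. II*, 2nd ed. Springer.

[5] L. Heinrich, S. Lück and V. Schmidt (2012). Non-parametric asymptotic statistics for the Palm mark distribution of $\beta$-mixing marked point processes. arXiv:1205.5044.

[6] L. Heinrich, S. Lück and V. Schmidt (2014). Asymptotic goodness-of-fit tests for the Palm mark distribution of stationary point processes with correlated marks. *Bernoulli* 20, 1673–1697.

[7] L. Heinrich and I. S. Molchanov (1999). Central limit theorem for a class of random measures associated with germ-grain models. *Adv. Appl. Probab.* 31, 283–314.

[8] D. Hug, M. A. Klatt, G. Last and M. Schulte (2016). Second order analysis of geometric functionals of Boolean models. arXiv:1601.06718.

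[9] D. Hug, G. Last and M. Schulte (2016). Second-order properties and central limit theorems for geometric functionals of Boolean models. *Ann. Appl. Probab.* 26, 73–135.

[10] I. Kaj, L. Leskelä, I. Norros and V. Schmidt (2007). Scaling limits for random fields with long-range dependence. *Ann. Probab.* 35, 528–550.

[11] G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[12] R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

[13] M. Schulte (2019). Limit theorems for heavy-tailed Boolean models. Abstract, 20th Workshop on Stochastic Geometry, Stereology and Image Analysis, Sandbjerg.

[14] D. Surgailis (2024). Scaling limits of nonlinear functions of random grain model, with application to Burgers' equation. *Stochastic Process. Appl.* 174, 104390.
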